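# A Sharp Stability Condition for Inverse Distance Network Autoregressions on Arbitrary Sites in up to Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-network theory for network autoregressions commonly assumes that the process remains stable as nodes are added. The usual stationarity condition does not ensure this. We find the condition that does for first-stage inverse distance weights with a bounded exponent. It applies to arbitrary sites in at most three dimensions with any distance threshold, and to complete networks in any metric space when the exponent is at most one. With well-conditioned innovations, the covariance is bounded uniformly over all such networks if $\sum_j(|\alpha_j|+2|\beta_j|)<1$, where $\alpha_j$ and $\beta_j$ are the self and network coefficients. For non-negative coefficients and a positive exponent the condition is also necessary, and we determine the worst-case power of the number of nodes at which the covariance grows when it fails. The factor two comes from an extension of Hardy's inequality to powers of the weight matrix. Under the condition, multi-step misspecification errors are controlled by the one-step error. With Gaussian innovations, constrained least squares then estimates the coefficients, exponent and threshold at a total forecasting cost of order $\log(NT)/T$, for $N$ nodes and $T$ time points.

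*Keywords:* network time series; inverse distance weights; stability; Hardy's inequality; multi-step forecasting.

## 1 Introduction

When many series are recorded over a short period, an unrestricted vector autoregression (VAR) has too many coefficients to be useful. Network autoregressions [10, 22] reduce their number by letting each node respond to a weighted average of its neighbours. They have been extended in many directions, including nonlinear dynamics [2].

The weights are often built from distances. Liu, Nason, Das and Grebby [14] equip the generalised network autoregressive (GNAR) model with Shepard's weights [18],
$$W_{n,m}\propto d_{n,m}^{-\lambda},$$
and estimate the exponent $\lambda$. They call the resulting model GNARID. In spatial econometrics, distance decay has been estimated both parametrically [21] and by series methods [6].

Asymptotic results for a growing number of nodes typically assume that shocks are not amplified without limit as they pass through $W$. In [14] the spectral norms of the VAR matrices must sum to less than one. In [9, 12] the resolvent $(I-\beta W)^{-1}$ must have bounded row and column sums, and in [7] a bounded spectral norm. When such conditions fail, a few nodes can drive the whole cross-section [1, 15].

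Row normalisation alone places the eigenvalues of $W$ in the unit disc. However, $W$ is not symmetric, and its powers can be very large in spectral norm. So the stability assumption depends on the sites in a way that is hard to see. The issue also underlies two problems left open in [14]: forecasting more than one step ahead, and estimating the distance threshold that defines the edges.

We ask which coefficients give stability *wherever the sites lie*. Consider one lag, first-stage neighbours, a positive exponent, and coefficients $\alpha,\beta\geq0$. In up to three dimensions, the answer is exactly
$$\alpha+2\beta<1,$$
in place of the familiar $\alpha+\beta<1$. It does not depend on the exponent. For complete networks with $0<\lambda\leq1$, which includes the default reciprocal weights, the same answer holds over all metric spaces. We also show that this boundary decides whether a small one-step forecasting loss can grow without bound at longer horizons.

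The closest earlier bounds that we know of concern other settings. Design-free bounds for a single application of nearest-neighbour or bounded kernel weights are classical [4, 20]. Components of nearest-neighbour graphs have size polynomial in their depth [5]. Powers of matrices with fast off-diagonal decay are controlled on graphs with regular volume growth [19]. Here the kernel is singular, may decay arbitrarily slowly, and is iterated on an arbitrary point set.

Several ingredients are borrowed. The lower bound uses the Cesàro matrix from Hardy's inequality [3, 8]. Lemma B.2 is a discrete version of Frostman's maximum principle [11], and the link between maximum principles and normalised kernels appears in [16]. Lemma B.3 uses Lieb's symmetrisation by the triangle inequality [13], Landau's inequality for tournament scores, and the usual proof of Doob's inequality. The main new step reduces high powers of $W$ to a single maximal operator without losing the constant.

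### 1.1 Notation

We write $\|\cdot\|_q$ for the vector $q$-norm and the matrix norm it induces, $\|\cdot\|=\|\cdot\|_2$, and $\|\cdot\|_F$ for the Frobenius norm. Thus $\|M\|_1$ and $\|M\|_\infty$ are the largest absolute column and row sums, and $\|M\|_q\leq\max(\|M\|_1,\|M\|_\infty)$. We put $q^*=q/(q-1)$. A prime denotes transposition, $\preceq$ is the Loewner order, and $\leq$ between matrices is entrywise. Positive constants $c,C$ may change between occurrences. They never depend on $N$, $T$ or the sites.

## 2 Stability of GNAR with Inverse Distance Weights

Let $d_{n,m}$ be a metric on $N\geq2$ nodes. Given a threshold $\tau\in(0,\infty]$, write $n\leftrightarrow m$ if $0<d_{n,m}\leq\tau$. The choice $\tau=\infty$ gives the complete network. For $n\leftrightarrow m$, set
$$W_{n,m}=\frac{d_{n,m}^{-\lambda}}{S(n)},\qquad S(n)=\sum_{m\leftrightarrow n}d_{n,m}^{-\lambda},$$
and let all other entries of $W$ be zero.

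**Definition 2.1** (first-stage GNARID [14]). The process of order $p$ is
$$\mathbf X_t=\sum_{j=1}^pA_j\mathbf X_{t-j}+\epsilon_t,\qquad A_j=\alpha_jI+\beta_jW.$$

Put
$$a=\sum_j|\alpha_j|,\qquad b=\sum_j|\beta_j|,\qquad \mu=\frac b{1-a}.$$
We assume $a+b<1$ throughout. There is then a stationary solution $\mathbf X_t=\sum_{l\geq0}\Psi_l\epsilon_{t-l}$, with $\|\Psi_l\|_\infty\leq Ce^{-cl}$. Let $\Gamma=\operatorname{Cov}(\mathbf X_t)$, let $A$ be the companion matrix, and let $\bar{\mathbf X}_t$ stack $\mathbf X_t,\dots,\mathbf X_{t-p+1}$.

**Assumption 1.** For a fixed $\Lambda\geq1$ we have $0\leq\lambda\leq\Lambda$, and one of the following holds.

(i) The nodes are sites in $\mathbb R^D$ with Euclidean distances, $\tau$ is arbitrary, and $\lambda\leq1$ or $\lambda\geq D-2$.

(ii) The metric is arbitrary, $\tau=\infty$, and $\lambda\leq1$.

For $D\leq3$, case (i) allows every exponent in $[0,\Lambda]$. Case (ii) includes shortest-path and Wasserstein distances. Neither case restricts the degrees, spacing or density of the sites.

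**Assumption 2.** The innovations are i.i.d. over time with mean zero and covariance $\kappa^{-1}I\preceq\Sigma_\epsilon\preceq\kappa I$.

Our main result identifies the worst-case growth rate of the powers of $W$.

**Theorem 2.1.** *Let $2\leq q<\infty$ and $\rho>q^*$. There is $C=C(q,\rho,D,\Lambda)$ such that, under Assumption 1,*
$$\|W^l\|_q\leq C\rho^l\qquad\text{for all }l\geq0.$$
*Conversely, for each $\lambda>0$ and $l$, the supremum of $\|W^l\|_q$ over complete networks on finite subsets of the line is at least $(q^*)^l$.*

The extremal networks are nested. Place the sites at
$$-1,\ 0,\ 1,\ s,\ s^2,\ \dots,\ s^{N-3},\tag{2.1}$$
with $s$ large. From each outer site, all earlier sites look equally distant and all later ones are negligible. Hence $W$ is nearly the matrix of running means, whose norm in Hardy's inequality is $q^*$. The theorem says that no arrangement allowed by Assumption 1 has a larger exponential rate.

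We now translate this into a statement about the process.

**Theorem 2.2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $a+2b\leq1-\delta$ with $\delta>0$, then for all $h$ and $T$,*
$$\|A^h\|\leq Ce^{-ch},\qquad cI\preceq\operatorname{Cov}(\mathbf X_1,\dots,\mathbf X_T)\preceq CI,$$
*where $c,C$ depend only on $\delta,p,D,\Lambda,\kappa$.*

*(b) Fix $\lambda>0$ and non-negative coefficients. Let $V_N$ be the supremum of $\|\Gamma\|$ over the $N$-node models allowed by Assumption 2 and by either case of Assumption 1. Then $V_N$ is bounded in $N$ if and only if $a+2b<1$. If $a+2b\geq1$, then*
$$V_N=N^{2\mu-1+o(1)}.$$

In particular, the spatial autoregressive resolvent $(I-\beta W)^{-1}$ is uniformly bounded in spectral norm under Assumption 1 for each $|\beta|<1/2$. The value $1/2$ cannot be increased.

**Remark.** Theorem 2.1 cannot be obtained by bounding $\|W\|$. For a regular pentagon with its centre, the centre's column has norm tending to $\sqrt5>2$ as $\lambda\to\infty$. The content of the theorem is that such local concentration cannot be repeated at every step.

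The constants in the proof are large, but case (ii) also has a weaker explicit bound. Since $d^\lambda$ is a metric, distinct nodes satisfy
$$d_{n,k}^{-\lambda}d_{m,k}^{-\lambda}\leq d_{n,m}^{-\lambda}\big(d_{n,k}^{-\lambda}+d_{m,k}^{-\lambda}\big).$$
Summing over $k$ gives $WW'\leq W+W'+I$, and so $\|W\|\leq1+\sqrt2$.

**Remark.** The restriction to first-stage neighbours is necessary. Take $\tau=1$, put $N-2$ sites in $[-0.1,0]$, and add sites at $0.8$ and $1.6$. The last site is the only second-stage neighbour of each of the first $N-2$. Any non-zero second-stage coefficient at lag one therefore gives $\|\Gamma\|\geq cN$.

## 3 The Role of the Exponent and the Sites

The sites (2.1) are contrived. The next result shows that instability also arises when sites are sampled independently from a fixed density that peaks at a centre.

**Proposition 3.1.** *Let $\tau=\infty$ and $0<\gamma<\lambda$. Let $t_1,\dots,t_N$ be independent with density $\gamma t^{\gamma-1}$ on $(0,1)$. Consider either*

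*(i) sites $t_nU_n\in\mathbb R^D$, with independent uniform unit vectors $U_n$ and $\lambda<D$; or*

*(ii) the star metric $d_{n,m}=t_n+t_m$.*

*Put $g(t)=\mathbb E\|U_1-tU_2\|^{-\lambda}$ in case (i) and $g(t)=(1+t)^{-\lambda}$ in case (ii). Define*
$$G(\gamma)=\int_0^\infty g(t)t^{\gamma-1}\,dt,\qquad \varphi=G(\gamma/2)/G(\gamma).$$
*Under Assumption 2, non-negative coefficients with $a+\varphi b\geq1$ give $\mathbb E\|\Gamma\|\to\infty$ as $N\to\infty$. In case (i), $\varphi\to2$ as $\gamma\to0$. In case (ii) with $\lambda>1$, $\varphi>2$ for all small $\gamma$.*

Case (i) includes reciprocal weights in the plane. Case (ii) shows that the restriction $\lambda\leq1$ for general metrics is exact.

The instability can be avoided by a large exponent or by bounded weight ratios. Let $\Delta$ be the ratio of the largest to the smallest distance between distinct sites.

**Proposition 3.2.** *Let the sites lie in $\mathbb R^D$, let Assumption 2 hold, and fix $\lambda$ and the coefficients.*

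*(a) If $\lambda>D$, then for every threshold and every $l\geq1$,*
$$\|W^l\|_1\leq C\{l(1+\log\Delta)\}^C,\qquad \|\Gamma\|\leq C(1+\log\Delta)^C.$$

*(b) Let $0<\lambda<D$, with non-negative coefficients and $a+2b>1$. For each $\varepsilon>0$ there are arbitrarily large complete networks with $\Delta\leq N^{C(\varepsilon)}$ and $\|\Gamma\|\geq N^{2\mu-1-\varepsilon}$.*

*(c) Suppose that the edges are defined by a Euclidean threshold, but the weights are computed from any symmetric dissimilarities in $[1,2]$. Then $\|W^l\|_1\leq Cl^D$ for $l\geq1$, and $\|\Gamma\|\leq C$.*

Thus, when $\Delta$ is polynomial in $N$, the usual condition suffices up to logarithms for $\lambda>D$ but not for $0<\lambda<D$. Part (c) covers uniform weights and the form of weighting used for the ground displacement data in [14].

## 4 Misspecification and Multi-step Forecasts

Let $\theta$ collect the coefficients, exponent and threshold, with true value $\theta^0$. Let $\hat{\mathbf X}_{t+h|t}(\theta)$ be the forecast obtained by iterating the model with parameter $\theta$. The increase in mean squared error, summed over all nodes, is
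$$e_h(\theta)=\mathbb E\|\hat{\mathbf X}_{t+h|t}(\theta)-\hat{\mathbf X}_{t+h|t}(\theta^0)\|^2.$$

**Proposition 4.1.** *Let Assumption 2 hold.*

*(a) If both $\theta$ and $\theta^0$ satisfy Assumption 1 and $a+2b\leq1-\delta$, then*
$$e_h(\theta)\leq Ce^{-ch}e_1(\theta)\qquad\text{for all }h\geq1.$$

*(b) Let the coefficients be non-negative with $a+2b>1$, and let $\tau=\infty$. Suppose that $\theta$ and $\theta^0$ differ only in having distinct positive exponents. For every large $N$ there are sites on a line such that $e_1(\theta)\leq C$, while*
$$e_h(\theta)\geq cN^{2\mu-1}/\log^2N\qquad\text{for some }h\leq C\log N.$$

Inside the stable region, a small one-step loss therefore guarantees a small loss at every horizon. Outside it, a wrong exponent can matter very little at one step and much more later.

## 5 Coefficient, Exponent and Threshold Estimation

Let $\Theta$ contain all parameters that satisfy $a+2b\leq1-\delta$ and the relevant case of Assumption 1. Given $\mathbf X_{1-p},\dots,\mathbf X_T$, let $\hat\theta$ minimise
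$$L_T(\theta)=\frac1T\sum_{t=1}^T\|\mathbf X_t-\hat{\mathbf X}_{t|t-1}(\theta)\|^2$$
over $\Theta$. In case (i) this selects the network as well as its weights.

**Proposition 5.1.** *Suppose that $\theta^0\in\Theta$ and that Assumption 2 holds with Gaussian innovations. For all $N\geq2$ and $T,h\geq1$,*
$$\mathbb E\,e_h(\hat\theta)\leq Ce^{-ch}\,\frac{\log(NT)}T,$$
*where $c,C$ depend only on $\delta,p,D,\Lambda,\kappa$.*

Here $e_h(\hat\theta)$ is the excess error of the fitted rule on an independent realisation. The error per node tends to zero as $N$ grows, even for fixed $T$. Neither the exponent nor the threshold needs to be identifiable.

## 6 Conclusion and Future Research

Under Assumptions 1 and 2, stability uniformly over the sites follows from counting each network coefficient twice in the usual stationarity condition. The factor two is optimal. This gives multi-step and estimation guarantees with no condition on the arrangement of the sites.

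Three questions remain. For coefficients of mixed sign we have only a sufficient condition. For $D\geq4$ and $1<\lambda<D-2$, and for general metrics with $\lambda>1$, we have not determined the growth rate. Finally, we do not know whether $C\rho^l$ in Theorem 2.1 can be replaced by a polynomial in $l$ times $(q^*)^l$.

## Appendix A Proofs

In the appendices, $x,y,z,w$ denote nodes. For a complete network with $\lambda>0$, define the local scale $r(x)=S(x)^{-1/\lambda}$, so that
$$W_{x,y}=\{r(x)/d_{x,y}\}^\lambda\qquad(x\neq y).$$
The *relative length* of the step from $x$ to $y$ is $d_{x,y}/r(x)\geq1$. Let $W_L$ keep the entries of $W$ whose relative length is at most $L$, with the others set to zero.

### Proof of Theorem 2.1

*Upper bound.* By Lemma B.5(b), a finite threshold costs only a polynomial factor in $l$, so we take $\tau=\infty$. If $\lambda\leq1$, replace $d$ by the metric $d^\lambda$ (the discrete metric if $\lambda=0$) and $\lambda$ by $1$. This leaves $W$ unchanged, and Lemma B.4 now applies in every case.

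That lemma controls powers of $W$ after one band of relative lengths is removed. We show that every path uses some band rarely enough for it to be restored.

Fix $\rho_0\in(q^*,\rho)$ and $\varepsilon\in(0,1)$. Take $L_1$ large and put $L_{i+1}=L_i\lceil\log^2L_i\rceil^5$. The numbers $\ell_i=\log L_i$ tend to infinity and satisfy $\ell_{i+1}-\ell_i\leq11\log\ell_i$. Hence
$$\sum_i\frac1{\ell_i}\geq\frac1{11}\int_{\ell_1}^\infty\frac{dt}{t\log t}=\infty.$$
Choose $i_0$ with $\sum_{i\leq i_0}\varepsilon/\ell_i\geq1$.

Let $B_i=W_{L_{i+1}}-W_{L_i}$. If $L_1$ is large enough, Lemmas B.1(c) and B.4 give
$$\|B_i\|_q\leq L_i^{2\Lambda},\qquad\|(W-B_i)^m\|_q\leq L_i^{2\Lambda}\rho_0^m\quad(m\geq0).$$
The bands are disjoint. So each path of $l$ steps has, for some $i\leq i_0$, at most $\varepsilon l/\ell_i$ steps in band $i$. Therefore
$$W^l\leq\sum_{i\leq i_0}\ \sum_{k\leq\varepsilon l/\ell_i}\ \sum_{m_0+\dots+m_k=l-k}(W-B_i)^{m_0}B_i(W-B_i)^{m_1}\cdots B_i(W-B_i)^{m_k}.$$
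Each product has norm at most $L_i^{2\Lambda(2k+1)}\rho_0^l\leq L_i^{2\Lambda}e^{4\Lambda\varepsilon l}\rho_0^l$. For each $i$, the number of products is at most $\sum_{k\leq\varepsilon l}\binom lk\leq(e/\varepsilon)^{\varepsilon l}$. Thus
$$\|W^l\|_q\leq i_0L_{i_0}^{2\Lambda}\big\{\rho_0e^{4\Lambda\varepsilon}(e/\varepsilon)^\varepsilon\big\}^l.$$
For small $\varepsilon$, the quantity in braces is below $\rho$.

*Lower bound.* For the sites (2.1), $W$ converges as $s\to\infty$ to a matrix $H$. Its first three rows are the weights of the network $\{-1,0,1\}$. For $n\geq4$,
$$(Hu)_n=\frac1{n-1}\sum_{m<n}u_m.$$
Let $v_n=n^{-1/q}$. If $u_n/v_n\to t$ as $n\to\infty$, then $(Hu)_n/v_n\to q^*t$. By induction,
$$(H^lv)_n/v_n\to(q^*)^l.\tag{A.1}$$
Since $\sum_nv_n^q$ diverges, the ratio $\|H^lv\|_q/\|v\|_q$ on $N$ nodes tends to $(q^*)^l$. ∎

### Proof of Theorem 2.2

Suppose that $q\geq2$ and $a+q^*b<1$. Choose $\rho>q^*$ and $t>1$ with $t^p(a+\rho b)<1$. Expand
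$$\sum_l\Psi_lt^l=\sum_k\Big\{\sum_j(\alpha_jI+\beta_jW)t^j\Big\}^k$$
in powers of $W$. Theorem 2.1 gives
$$\sum_l\|\Psi_l\|_qt^l\leq C\sum_k\{t^p(a+\rho b)\}^k\leq C.\tag{A.2}$$

(a) Take $q=2$. For $h\geq2p$, each block of $A^h$ is a sum of at most $p$ terms $\Psi_lA_j$ with $l\geq h-2p$. Since $\|A_j\|\leq C$, the bound on $A^h$ follows.

By (A.2), the transfer function $\sum_l\Psi_le^{il\omega}$ has bounded norm. So does its inverse $I-\sum_jA_je^{ij\omega}$. The spectral density therefore lies between $cI$ and $CI$, which gives the covariance bounds.

(b) Boundedness for $a+2b<1$ follows from (a). Now let $a+2b\geq1$, that is, $\mu\geq1/2$. Inequality (A.2) applies whenever $1/q<1-\mu$. As $\|\Psi_l\|\leq N^{1/2-1/q}\|\Psi_l\|_q$, we get $V_N\leq CN^{1-2/q}$. This is the required upper bound.

For the lower bounds, use $\Gamma\succeq\kappa^{-1}\sum_l\Psi_l\Psi_l'$. For any $v\neq0$,
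$$\|\Gamma\|\geq\kappa^{-1}\sum_l\big(v'\Psi_lv/\|v\|^2\big)^2.\tag{A.3}$$
Write $\Psi_l=\psi_l(W)$, where the polynomial $\psi_l$ has non-negative coefficients. If $\varphi>0$ and $a+\varphi b\geq1$, the rational function $\sum_l\psi_l(\varphi)t^l$ has a pole in $(0,1]$. Hence
$$\sum_l\psi_l(\varphi)^2=\infty.\tag{A.4}$$
By (A.1) with $q=2$, we have $v'H^kv/\|v\|^2\to2^k$ for each $k$. Thus (A.3) and (A.4) with $\varphi=2$ give $V_N\to\infty$.

Next, $\sum_l\Psi_l=(1-a)^{-1}(I-\mu W)^{-1}$ and $\|\Psi_l\|\leq C\sqrt Ne^{-cl}$. The terms with $l>C\log N$ have total norm at most $1=\|\Psi_0\|$. It follows that
$$\|\Gamma\|\geq c\max_l\|\Psi_l\|^2\geq c\,\|(I-\mu W)^{-1}\|^2/\log^2N.\tag{A.5}$$
Let $u$ be the second column of $(I-\mu H)^{-1}$, and let $U_n=\sum_{m\leq n}u_m$. Then $U_3\geq1$, and $u_n=\mu U_{n-1}/(n-1)$ for $n\geq4$. So
$$U_N=U_3\prod_{n=4}^N\Big(1+\frac\mu{n-1}\Big),\tag{A.6}$$
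where the product is at least $cN^\mu$. Hence $\|u\|\geq cN^{\mu-1/2}$, and (A.5) with $s\to\infty$ completes the proof. ∎

### Proof of Proposition 3.1

Fix $\varepsilon\in(0,1)$ and let $v_n=t_n^{-\gamma/2}\mathbf1\{t_n>\varepsilon\}$. By the strong law, $\|v\|^2/N\to\gamma\log(1/\varepsilon)$. Conditioning on node $n$ shows that $S(n)/N$ converges almost surely to a positive limit. Extending the radial integral to $(0,\infty)$ bounds this limit by $\gamma G(\gamma)t_n^{\gamma-\lambda}$.

Let $Y_k=v'W^kv/\|v\|^2$, with $Y_k=0$ if $v=0$. Expand it over paths and keep those with distinct vertices. Apply exchangeability and Fatou's lemma, and change variables to the initial radius and the ratios $s_i$ of successive radii. This gives
$$\liminf_N\mathbb EY_k\geq\int_{(0,\infty)^k}\omega_\varepsilon(s)\prod_{i=1}^k\frac{g(s_i)s_i^{\gamma/2-1}}{G(\gamma)}\,ds.$$
Here $\omega_\varepsilon(s)$ is the proportion of initial log-radii in $(\log\varepsilon,0)$ for which all radii on the path lie in $(\varepsilon,1)$. It tends to one as $\varepsilon\to0$, so the integral tends to $\varphi^k$.

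Apply (A.3) to finitely many terms and use Jensen's inequality. For every $l_0$ we obtain $\liminf_N\mathbb E\|\Gamma\|\geq\kappa^{-1}\sum_{l\leq l_0}\psi_l(\varphi)^2$. Now use (A.4).

In case (i), $G$ is finite on $(0,\lambda)$ because $\lambda<D$. Since $g(t)\to1$ as $t\to0$, we have $\gamma G(\gamma)\to1$, and hence $\varphi\to2$.

In case (ii), $G(\gamma)$ is the beta integral $\mathrm B(\gamma,\lambda-\gamma)$. The derivative of $\log\{\gamma G(\gamma)\}$ at zero is the digamma function at $1$ minus its value at $\lambda$. This is negative for $\lambda>1$. So $(\gamma/2)G(\gamma/2)>\gamma G(\gamma)$ for small $\gamma$, which says that $\varphi>2$. ∎

### Proof of Proposition 3.2

In (a) and (c), the bound on $\Gamma$ follows from the bound on $W^l$ by the expansion used for (A.2), with $\rho$ close to one.

(a) By Lemma B.5(b) we may take $\tau=\infty$. Put $P=W_L$ and $F=W-P$, and let $m<l$. A path of $m$ steps of $P$ with peak $w$ (see Lemma B.1) ends at a node $z$ with $d_{w,z}\leq lLr(w)$ and $r(z)\leq r(w)$. We always have $F_{z,y}\leq L^{-\lambda}$. If $d_{w,y}>2lLr(w)$, we also have $F_{z,y}\leq\{2r(w)/d_{w,y}\}^\lambda$.

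The sites $w$ with $r(w)\in[2^j,2^{j+1})$ are $2^j$-separated. By volume comparison and $\lambda>D$, these bounds sum over such $w$ to at most $Cl^DL^{D-\lambda}$.

Also $N^{-1/\lambda}\min d\leq r(w)\leq\max d$ and $N\leq(3\Delta)^D$. So the number $J$ of non-empty classes is at most $C(1+\log\Delta)$. Lemma B.1(b) now gives
$$\sum_{m<l}\|P^mF\|_1\leq CJl^{D+2}L^{D-\lambda}.$$
Choose $L=(2CJl^{D+2})^{1/(\lambda-D)}$, which makes this at most $1/2$. The identity $W^i=P^i+\sum_{m<i}P^mFW^{i-1-m}$ then yields
$$\max_{i\leq l}\|W^i\|_1\leq2\max_{i\leq l}\|P^i\|_1.$$
Lemma B.1(c) finishes the argument.

(b) Take a small $\eta>0$ and then a much smaller $\zeta>0$. Begin with $N_0\geq1/\zeta$ sites in the unit ball. At stage $j$, add $n_j=\lceil\zeta N_{j-1}\rceil$ sites and put $N_j=N_{j-1}+n_j$. Place them in a ball of radius $\eta^{1-j}$ centred at distance $\eta^{-j}$ from the origin, on a grid of spacing at least $c\eta^{1-j}n_j^{-1/D}$. There are $O(\log N)$ stages, so $\Delta\leq N^C$.

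Let $x$ belong to stage $j$. All earlier sites lie at distances between $(1-3\eta)\eta^{-j}$ and $(1+3\eta)\eta^{-j}$ from $x$. Since $\lambda<D$, stage $j$ contributes at most $Cn_j\eta^{(j-1)\lambda}$ to $S(x)$. The later stages form a geometric series and contribute at most $C\zeta N_{j-1}\eta^{j\lambda}$. Thus $\eta$ and $\zeta$ can be chosen so that
$$W_{x,y}\geq(1-\varepsilon/4)/N_{j-1}\qquad\text{for every earlier }y.$$

Let $U_j$ be the sum of the first $N_j$ entries in the first column of $(I-\mu W)^{-1}$. We may assume $\varepsilon<1$. With $\mu_1=\mu(1-\varepsilon/4)$,
$$U_j\geq U_{j-1}(1+\mu_1n_j/N_{j-1})\geq U_{j-1}(N_j/N_{j-1})^{\mu_1}.$$
That column therefore has norm at least $cN^{\mu_1-1/2}$. Apply (A.5).

(c) Rescale the unnormalised weights to lie in $[1,2^\lambda]$, and apply Lemma B.5(a) with $t=2^\lambda$, so that $V=W$. An infinite threshold can be replaced by the diameter of the sites. ∎

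### Proof of Proposition 4.1

(a) Let $A$ and $A_0$ be the two companion matrices. By Theorem 2.2(a),
$$e_1(\theta)\geq c\|A-A_0\|_F^2,\qquad e_h(\theta)\leq C\|A^h-A_0^h\|_F^2.$$
Write $A^h-A_0^h=\sum_{i<h}A^i(A-A_0)A_0^{h-1-i}$. Its Frobenius norm is at most $Che^{-ch}\|A-A_0\|_F$.

(b) Use the sites (2.1). As $s\to\infty$, the difference of the two weight matrices vanishes outside the first $3\times3$ block. Each coordinate of the process has bounded variance, because $\|\Psi_l\|_\infty\leq Ce^{-cl}$. Hence $e_1(\theta)\leq C$ for large $s$.

In (A.6), only $U_3$ depends on the exponent. The end sites of $\{-1,0,1\}$ give weight $w=1/(1+2^{-\lambda})$ to the middle one. Solving the three equations gives
$$U_3=\frac{1+2\xi}{1-\mu\xi},\qquad \xi=\frac{\mu w}{1-\mu+\mu w},$$
which is strictly increasing in $\lambda$. So for large $s$ the two resolvents differ in norm by at least $cN^{\mu-1/2}$.

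As in (A.5), some $1\leq h\leq C\log N$ satisfies $\|\Psi_h(\theta)-\Psi_h(\theta^0)\|\geq cN^{\mu-1/2}/\log N$. This matrix multiplies $\epsilon_t$ in the difference of the two forecasts, and the remaining terms are independent of $\epsilon_t$. Assumption 2 gives the claim. ∎

### Proof of Proposition 5.1

Let $E(\theta)$ be the difference between the matrices $(A_1,\dots,A_p)$ at $\theta$ and at $\theta^0$. Then $\|E(\theta)\|\leq C$ on $\Theta$, and
$$Z(\theta):=L_T(\theta)-L_T(\theta^0)=\frac1T\sum_{t=1}^T\big(\|E\bar{\mathbf X}_{t-1}\|^2-2\epsilon_t'E\bar{\mathbf X}_{t-1}\big).$$
This is a quadratic form in the Gaussian vector $(\bar{\mathbf X}_{t-1},\epsilon_t)_{t\leq T}$. By Theorem 2.2(a), that vector has covariance at most $CI$, and $\mathbb EZ\geq c\|E\|_F^2$. The matrix of the form has Frobenius norm at most $C\|E\|_F/\sqrt T$ and spectral norm at most $C/T$. By the Hanson–Wright inequality [17], with probability at least $1-2e^{-x}$,
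$$Z(\theta)\geq c\|E\|_F^2-C\|E\|_F\sqrt{x/T}-Cx/T\geq\tfrac c2\|E\|_F^2-Cx/T.\tag{A.7}$$

Thresholds produce at most $N^2$ networks. On each edge of each network, $\log W_{n,m}$ is concave in $\lambda$, so $W_{n,m}$ has total variation at most two. Hence $\{E(\theta):\theta\in\Theta\}$ contains a Frobenius net of radius $1/(NT)$ with at most $(NT)^C$ points.

Let $\tilde\theta$ correspond to a net point nearest to $E(\hat\theta)$. Since $Z(\hat\theta)\leq0$,
$$Z(\tilde\theta)\leq\frac C{NT^2}\sum_{t=1}^T\big(\|\bar{\mathbf X}_{t-1}\|^2+\|\epsilon_t\|^2\big),$$
and so $\mathbb EZ(\tilde\theta)\leq C/T$. Take a union bound in (A.7) over the net and integrate in $x$. This gives $\mathbb E\|E(\tilde\theta)\|_F^2\leq C\log(NT)/T$, and the same bound follows for $\hat\theta$. Finally, use $e_1\leq C\|E\|_F^2$ and Proposition 4.1(a). ∎

## Appendix B Lemmas

The network is complete in Lemmas B.1, B.3 and B.4. The *weight* of a path $(x_0,\dots,x_m)$ is $\prod_iW_{x_{i-1},x_i}$. Its *peak* is its first vertex with the largest value of $r$. If all its steps have relative length at most $L$, a path with peak $w$ has diameter at most $mLr(w)$.

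**Lemma B.1.** *In any metric space, for $\lambda>0$:*

*(a) For fixed $w$, at most $1+t^\lambda$ nodes $y$ satisfy $d_{w,y}\leq tr(w)$. For fixed $y$, at most $1+(2t)^\lambda$ nodes $w$ do so.*

*(b) The paths of $m$ steps with a given peak, from all starting nodes, have total weight at most $m+1$.*

*(c) For $1\leq q\leq\infty$, $\|W_L^m\|_q\leq(m+1)\{1+(2mL)^\lambda\}$.*

*Proof.* (a) Each such $y\neq w$ has $W_{w,y}\geq t^{-\lambda}$, and the row sums to one. For the second claim, take the qualifying node $w$ farthest from $y$. All the others lie within $2tr(w)$ of it, so the first claim applies.

(b) Suppose that the peak $w$ is at position $i$. Then $S(x_0)\geq S(w)$. By reversibility, $S(x)(W^i)_{x,w}=S(w)(W^i)_{w,x}$. So the initial segments have total weight at most
$$\sum_{x:\,S(x)\geq S(w)}(W^i)_{x,w}\leq\sum_x(W^i)_{w,x}=1.$$
The final segments also have total weight at most one. Sum over $i$.

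(c) A path contributing to column $y$ has a peak $w$ with $d_{w,y}\leq mLr(w)$. Parts (a) and (b) bound the column sums, and the row sums are at most one. ∎

The next lemma says that a potential which is at most one on its support is at most $1+\varepsilon$ at points well away from the support.

**Lemma B.2.** *For each $\varepsilon>0$ there is $K=K(\varepsilon,D,\Lambda)\geq2$ with the following property. Let $0<\lambda\leq\Lambda$ and $\lambda\geq D-2$. Let a finite set $E\subset\mathbb R^D$ carry masses $\nu_x>0$ and radii $R_x>0$ such that*
$$\sum_{x\in E}\nu_x\max(\|x-z\|,R_x,R_z)^{-\lambda}\leq1\qquad(z\in E).$$
*If $\|x-y\|>KR_x$ for all $x\in E$, then $h(y):=\sum_{x\in E}\nu_x\|x-y\|^{-\lambda}\leq1+\varepsilon$.*

*Proof.* For $K\geq2$, let $m(K)$ be the supremum of $h(y)$ over all such exponents and configurations. It is non-increasing in $K$.

Let $x_*$ be a point of $E$ nearest to $y$. By scaling, assume $\|x_*-y\|=1$. Put $t_x=\max(\|x-x_*\|,2/K)$. Since $R_x<(\|x-x_*\|+1)/K\leq t_x$ and $R_{x_*}<1/K$, the hypothesis at $x_*$ gives
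$$\sum_x\nu_xt_x^{-\lambda}\leq1.\tag{B.1}$$
As $t_x\leq2\|x-y\|$, we have $m(K)\leq2^\Lambda$.

Fix $\eta\in(0,1)$ and an integer $n\geq1$. Put $\zeta=(\eta/3)^n/2$ and suppose $K\geq2/\zeta$. The intervals $(s/2,3s/(2\eta))$, for $s=(\eta/3)^j$ and $1\leq j\leq n$, are disjoint. Choose $s$ so that the terms of (B.1) with $t_x$ in its interval sum to at most $1/n$.

Let $B$ be the ball of radius $1-s/2$ about $y$. Let $B_*\subset B$ be the ball of radius $s/2$ whose centre lies on the segment from $x_*$ to $y$, at distance $s$ from $x_*$. For $z\in B_*$ and $x\in E$,
$$\|x-z\|\geq\max(s/2,\ t_x-3s/2)\geq t_x/4.$$
Here we used $2/K\leq s$. When $t_x$ lies outside the chosen interval, the same maximum is at least $(1-\eta)t_x$. Therefore
$$h\leq h_0:=(1-\eta)^{-\Lambda}+4^\Lambda/n\qquad\text{on }B_*.$$
For $z\in B$ we have $\|x-z\|\geq\zeta\|x-y\|>\zeta KR_x$, so $h\leq m(\zeta K)$ on $B$.

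The Laplacian of $\|x\|^{-\lambda}$ is $\lambda(\lambda+2-D)\|x\|^{-\lambda-2}\geq0$. Hence $h(y)$ is at most the mean of $h$ over $B$. The ball $B_*$ occupies a fraction at least $\zeta^D$ of $B$, so
$$(m(K)-h_0)_+\leq(1-\zeta^D)(m(\zeta K)-h_0)_+.$$
Letting $K\to\infty$ gives $\lim m(K)\leq h_0$, and $h_0$ can be made arbitrarily close to one. ∎

For $u\geq0$ and $K\geq1$, define
$$S_R(x)=\sum_y\max(d_{x,y},R)^{-\lambda},\qquad M_Ku(x)=\sup_{R>0}\frac1{S_R(x)}\sum_{y:\,d_{x,y}>KR}d_{x,y}^{-\lambda}u(y).$$
The first sum includes $y=x$.

**Lemma B.3.** *Suppose either that $\lambda=1$ and the metric is arbitrary, or that the sites lie in $\mathbb R^D$ and $\max(1,D-2)\leq\lambda\leq\Lambda$. For $2\leq q<\infty$ and $\varepsilon>0$ there is $K=K(\varepsilon,D,\Lambda)$ such that*
$$\|M_Ku\|_q\leq(q^*+\varepsilon)\|u\|_q.$$

*Proof.* It is enough to bound the function $f$ obtained by fixing an arbitrary radius $R_x$ at each node.

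*Metric case.* Put $\sigma_x(z)=\max(d_{x,z},R_x)$ and $\Pi_{x,z}=1/\{S_{R_x}(x)\sigma_x(z)\}$. The matrix $\Pi$ is stochastic and $f\leq\Pi u$. By duality, it suffices to show that $h=\Pi'v$ satisfies $\|h\|_{q^*}\leq q^*\|v\|_{q^*}$ for $v>0$.

Fix $z$ and put $c_x=v_x\Pi_{x,z}$, so that $\sum_xc_x=h(z)$. The triangle inequality gives $\sigma_y(x)\leq\sigma_x(z)+\sigma_y(z)$. Hence
$$h(x)=\sum_yc_y\frac{\sigma_y(z)}{\sigma_y(x)}\geq\sum_yc_y\frac{\sigma_y(z)}{\sigma_x(z)+\sigma_y(z)}.$$
Symmetrising in $x$ and $y$ shows that, for every set $E$,
$$\sum_{x\in E}c_xh(x)\geq\frac12\Big(\sum_{x\in E}c_x\Big)^2.$$

Let $\tilde h$ be the non-decreasing step function on $(0,h(z))$ that takes the value $h(x)$ on an interval of length $c_x$. Then $\int_0^s\tilde h\geq s^2/2$ at its break points. By convexity of $s^2/2$, this holds for all $s$.

The function $\phi(s)=s^{q^*-1}$ is concave and increasing. Writing $\dot\phi$ for its derivative,
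$$\phi(\tilde h(s))-\phi(s)\geq\dot\phi(\tilde h(s))\{\tilde h(s)-s\}.$$
The factor $\dot\phi(\tilde h)$ is positive and non-increasing, so integration by parts shows that the right side has non-negative integral. Thus
$$\sum_xv_x\Pi_{x,z}h(x)^{q^*-1}\geq h(z)^{q^*}/q^*.$$
Sum over $z$ and apply Hölder's inequality.

*Euclidean case.* Take $K$ from Lemma B.2. Fix $t>0$ and let $E=\{f>t\}$. Choose $\nu\geq0$ on $E$ to minimise
$$\sum_{x,y\in E}\nu_x\nu_y\max(d_{x,y},R_x,R_y)^{-\lambda}-2\sum_{x\in E}\nu_x.$$
A minimiser exists because the kernel is positive. The first-order conditions give $\sum_x\nu_x\max(d_{x,y},R_x,R_y)^{-\lambda}\geq1$ for $y\in E$, with equality where $\nu_y>0$. Define
$$h_1(y)=\sum_{x:\,d_{x,y}>KR_x}\nu_xd_{x,y}^{-\lambda},\qquad h_2(y)=\sum_x\nu_x\max(d_{x,y},R_x)^{-\lambda}.$$
Then $h_2\geq h_1$ everywhere and $h_2\geq1$ on $E$. Lemma B.2, applied to the positive masses that occur in $h_1(y)$, gives $h_1(y)\leq1+\varepsilon$.

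Multiply $f(x)>t$ by $\nu_xS_{R_x}(x)$ and sum over $E$. This gives $\sum_y(h_1u-th_2)\geq0$. A summand with $u>t$ is at most $(1+\varepsilon)(u-t)$. A summand with $u\leq t$ is at most $-(t-u)\mathbf1_E$. So with $\bar f=\max(f,u)$,
$$\sum_{y:\,\bar f(y)>t}(t-u(y))\leq\varepsilon\sum_y(u(y)-t)_+.$$
Multiply by $qt^{q-2}$ and integrate over $t>0$ to obtain
$$\|\bar f\|_q^q\leq q^*\sum_yu\bar f^{q-1}+\frac\varepsilon{q-1}\|u\|_q^q\leq(q^*+\varepsilon)\|u\|_q\|\bar f\|_q^{q-1}.$$
This proves the claim. ∎

**Lemma B.4.** *In the setting of Lemma B.3, let $\rho>q^*$. Put $n=\lceil\log^2L\rceil$, $P=W_L$ and $F=W-W_{Ln^5}$. There are $L_0$ and $C$, depending only on $q,\rho,D,\Lambda$, such that*
$$\|(P+F)^m\|_q\leq CL^\Lambda\rho^m\qquad(L\geq L_0,\ m\geq0).$$

*Proof.* Choose $\varepsilon$ with $q^*+\varepsilon<\rho$ and take $K$ from Lemma B.3. We first bound
$$Q=\sum_{m<n}P^mF.$$
A term of $Q_{x,y}$ consists of a path of $P$-steps from $x$ to some $z$, followed by an $F$-step to $y$. Let $w$ be the peak of the path from $x$ to $z$, and put $R=n^2Lr(w)$. That path has diameter at most $R/n$. Write $Q=Q_1+Q_2$, where $Q_1$ contains the terms with $d_{x,y}>KR$.

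*Terms of $Q_1$.* Put $\sigma=(1-1/n)^{-\Lambda}$. Since $d_{x,z}\leq R/n$, these terms satisfy $d_{z,y}^{-\lambda}\leq\sigma d_{x,y}^{-\lambda}$. Also $S_R(x)\leq\sigma S_R(z)$. Therefore, for $u\geq0$,
$$\sum_{y:\,d_{x,y}>KR}F_{z,y}u(y)\leq\sigma^2M_Ku(x)\,\frac{S_R(z)}{S(z)}.$$
Split $S_R(z)$ at distance $Lr(z)$ from $z$. Lemma B.1(a) and $r(z)\leq r(w)$ give
$$\frac{S_R(z)}{S(z)}\leq1-(P\mathbf1)_z+(1+L^\lambda)\{r(z)/R\}^\lambda\leq1-(P\mathbf1)_z+\frac2{n^2}.$$
Now sum over the paths from $x$, with their weights. The sum $\sum_{m<n}P^m(\mathbf1-P\mathbf1)$ telescopes to at most $\mathbf1$. Hence
$$Q_1u\leq\sigma^2(1+2/n)M_Ku.$$

*Terms of $Q_2$.* These have $d_{w,y}\leq2Kn^2Lr(w)$ and $F_{z,y}\leq(Ln^5)^{-\lambda}$. For row sums, count the possible $y$ for each path by Lemma B.1(a). For column sums, count the possible peaks by Lemma B.1(a) and then use Lemma B.1(b). Since $\lambda\geq1$, for large $L$ both sums are at most
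$$n^2\{1+(4Kn^2L)^\lambda\}(Ln^5)^{-\lambda}\leq8K/n.$$
We have shown that $\|Q\|_q\leq q^*+\varepsilon+o(1)$ as $L\to\infty$, uniformly over the networks.

*The resolvent.* Let $G=\sum_{m\geq0}(P/\rho)^m$. By Lemma B.1(c), $\|G\|_q\leq CL^\Lambda$ and $\|(P/\rho)^n\|_q=o(1)$. Since $GF\leq\sum_{k\geq0}(P/\rho)^{kn}Q$, we get $\|GF/\rho\|_q\leq1-c$ for large $L$. Consequently
$$\sum_{m\geq0}\rho^{-m}(P+F)^m=\sum_{k\geq0}(GF/\rho)^kG$$
has norm at most $CL^\Lambda$. Every term on the left is entrywise non-negative, so each obeys the same bound. ∎

**Lemma B.5.** *Let sites in $\mathbb R^D$ be joined according to a finite threshold.*

*(a) Let $W$ be the row normalisation of symmetric edge weights $k_{x,y}\geq1$. Let $V$ keep the entries of $W$ with $k_{x,y}\leq t$. Then, with $C=C(D)$,*
$$\|V\|_1\leq Ct,\qquad\|VW^mV\|_1\leq Ct^2(m+2)^D.$$

*(b) Let $W$ have inverse distance weights with $0\leq\lambda\leq\Lambda$, and let $1\leq q<\infty$. Let $m_i$ be the largest value of $\|\tilde W^i\|_q$ over the complete-network weight matrices $\tilde W$ of subsets of the sites. Then, with $C=C(D,\Lambda)$,*
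$$\|W^l\|_q\leq Cl^{2\lambda+D+2}\max_{i+j\leq l}m_im_j\qquad(l\geq1).$$

*Proof.* Scale so that $\tau=1$, and delete isolated nodes, whose rows and columns vanish. Partition $\mathbb R^D$ into cubes of diameter $1/2$.

(a) Here $S(x)=\sum_yk_{x,y}$ is at least the degree of $x$. So $1/S$ sums to at most two over each cube, and to at most $CR^D$ over each ball of radius $R\geq1$. Since $V_{x,y}\leq t\mathbf1\{d_{x,y}\leq1\}/S(x)$, the first bound follows.

By reversibility, $W$ is a contraction for the inner product $\langle f,g\rangle_S=\sum_zf(z)g(z)S(z)$. The function $g_x(z)=\mathbf1\{d_{x,z}\leq1\}/S(z)$ satisfies $\langle g_x,g_x\rangle_S\leq C$. Hence
$$(VW^mV)_{x,y}\leq\frac{t^2}{S(x)}\langle g_x,W^mg_y\rangle_S\leq\frac{Ct^2}{S(x)}.$$
This entry vanishes unless $d_{x,y}\leq m+2$. Summing over $x$ gives the second bound.

(b) Let $U$ keep the steps of $W$ of length at most $1/(4l)$, and let $V=W-U$. The bounds in (a) apply to $V$ with $t=(4l)^\lambda$.

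A path of at most $l$ steps of $U$ stays within $1/4$ of its starting cube. This enlarged cube has diameter at most one, so its sites are all adjacent. On those sites, $U$ is entrywise at most their complete-network weight matrix, since removing other sites can only decrease $S$. The enlarged cubes have bounded overlap. Hence $\|U^i\|_q\leq Cm_i$ for $i\leq l$.

Finally, split each path at its first and last $V$-steps:
$$W^l=U^l+\sum_{i+j=l-1}U^iVU^j+\sum_{i+j+m=l-2}U^i(VW^mV)U^j.$$
There are at most $Cl^2$ terms, and the preceding bounds give the result. ∎
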